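# Best Response with Memory: The Optimal $k$-Round Efficiency in Submodular Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In submodular resource allocation games of curvature at most $C$, utility design can guarantee a fraction $1-C/e$ of the optimal welfare at equilibrium. Static utility designs, however, guarantee at most $1-C/2$ after any fixed number of best-response rounds. We determine what $k$ rounds can achieve when utilities may depend on the history of play. We assume that utilities are additive over resources, action sets are private, ties are broken adversarially, and each agent moves once per round in an order that is not randomized. The optimal guarantee on expected welfare is then exactly
$$1-C\left(\frac{k}{k+1}\right)^{k}.$$
One counter per resource attains this value if each agent may finally return to one of its $k$ plays. Randomized utilities attain it if the last plays are final. The main contribution is the matching upper bound, which holds even for a central coordinator with unlimited memory and computation that selects the best combination of plays afterwards. For $b$-fold coverage, the optimal guarantee in the same model is $1-\binom{b+k}{b}b^bk^k/(b+k)^{b+k}$.

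**Index Terms.** Game theory, utility design, best response, submodular maximization, round complexity.

## I. Introduction

A common way to coordinate a multi-agent system is to give each agent a local utility and let the agents optimize in turn. In submodular resource allocation games, the long-run performance of this approach is well understood. If the welfare rules have curvature at most $C$, suitable utilities make every pure Nash equilibrium worth at least a fraction $1-C/e$ of the optimum [3], [4].

A system that must act after a few rounds cannot rely on this guarantee. Konda, Chandan, Grimsman and Marden showed that the best guarantee after one round is $1-C/2$ [2], and that no fixed number of further rounds improves on it [1]. Their utilities are *static*: the payoff of a resource is a fixed function of its current load. This leaves open whether the obstacle is the number of rounds or the form of the utilities.

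We therefore ask what $k$ rounds of best response can guarantee when the payoffs of the resources may depend arbitrarily on past play. We answer this exactly, for worst-case ties and any turn order that is not randomized.

| Design | $k=1$ | Finite $k>1$ | Long run |
|---|---|---|---|
| Common interest [1], [2] | $(1+C)^{-1}$ | $(1+C)^{-1}$ | $(1+C)^{-1}$ |
| Best static [1], [2] | $1-C/2$ | at most $1-C/2$ | $1-C/e$ at limit points |
| Best with memory (Theorem 1) | $1-C/2$ | $1-C\left(\frac{k}{k+1}\right)^k$ | tends to $1-C/e$ uniformly over games |

*Table I. Efficiency guarantees for curvature at most $C$.*

Our results are as follows.

- Theorem 1 gives the optimal $k$-round guarantee for every curvature. It joins the two known endpoints. For fixed $C>0$, it shows that $(1+o(1))\,C/(2e\varepsilon)$ rounds are necessary and sufficient to come within $\varepsilon$ of $1-C/e$. Theorem 2 gives the optimal guarantee for multi-coverage.
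- Theorem 3 attains these values with explicit local utilities. If the design must be deterministic and the last plays must be final, one extra round suffices.
- Theorem 4 gives an upper bound for every welfare rule. It applies to a coordinator that sees all plays and picks the best combination of them at the end. The coordinator may randomize under a fixed schedule, or adapt the turn order deterministically.

The algorithmic half builds on known ideas. Making $k$ greedy passes and giving each agent a random one of its choices is the TabularGreedy algorithm of Golovin, Krause and Streeter [5], a relative of continuous greedy [6]. Their guarantee for $n$ agents is $1-(1-1/k)^k-\binom n2/k$. The constant $1-(k/(k+1))^k$ appears in the analysis of sequential updates by Badanidiyuru and Vondrák [7], and in the local search of Buchbinder and Feldman [8]. Treating the linear part separately to exploit curvature comes from [9], [10], and decomposing a welfare rule into coverage rules comes from [2], [4]. In particular, we claim no novelty for the attainability of $1-(k/(k+1))^k$ by $k$ passes followed by rounding. What Theorem 3 adds is a design that is exactly optimal for every coverage depth, and a version that needs no rounding step.

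To our knowledge, no matching upper bound was known for any $k\ge2$. The bounds in [1], [2] concern static utilities, and those in [11], [12] concern a single pass. Lower bounds for convex programming with linear oracles [13] measure the distance to the optimum of a continuous problem and do not determine this ratio.

More broadly, this paper contributes to the study of short best-response sequences [14], [15]. It also addresses, under full observation of past plays, the multi-round revision of greedy choices proposed as a direction in [16]. Random turn orders are outside our scope and may behave differently: in the related random-order streaming model, $O(\log(1/\varepsilon))$ passes give $1-1/e-\varepsilon$ [17].

## II. Model

A game has agents $\mathcal I=\{1,\dots,n\}$, a finite resource set $\mathcal R$, and nonempty action sets $\mathcal A_i\subseteq 2^{\mathcal R}$. Each resource has a *welfare rule* $w_r:\mathbb N\to\mathbb R_{\ge0}$ with $w_r(0)=0<w_r(1)$. The increments $\Delta w_r(j)=w_r(j+1)-w_r(j)$ are non-negative and non-increasing. The welfare of a joint action $a$ is
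$$W(a)=\sum_{r\in\mathcal R}w_r(|a|_r),\qquad |a|_r=|\{i:r\in a_i\}|.$$

**Example 1 (Coverage).** The rule $\min\{j,1\}$ gives set covering, and $\min\{j,b\}$ gives $b$-fold coverage. Both are cases of the *bent rule*
$$w^{b,C}(j)=(1-C)j+C\min\{j,b\},\qquad b\ge1,\quad C\in[0,1].$$

**Definition 1 ($k$-round design).** A design $\Gamma$ knows $n$, $\mathcal R$ and the welfare rules, but not the action sets. There are $k$ rounds, and each agent has one turn per round. At its turn in round $t$, written $(t,i)$, agent $i$ is offered payoffs $u\in\mathbb R^{\mathcal R}$ and plays
$$a_i^t\in\arg\max_{a\in\mathcal A_i}u(a),\qquad u(a)=\sum_{r\in a}u(r).$$
The offer may depend on all earlier offers and plays. After round $k$, the design chooses a *selection* $\sigma:\mathcal I\to\{1,\dots,k\}$. The outcome is $a^\sigma=(a_i^{\sigma(i)})_{i\in\mathcal I}$.

The *schedule* $\pi=(\pi_1,\dots,\pi_k)$ lists the order of turns in each round. We call a design *admissible* if at least one of the following holds.

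1. Its schedule is non-random and fixed before play. Its offers and selection may be randomized.
2. It is deterministic. It may choose the next agent of the current round from the history.

A *walk* is a design that uses the order $1,\dots,n$ in every round and has $\sigma\equiv k$, so that the last plays are final. The static designs of [1] are deterministic walks with offers of the form $u(r)=f_r(|a_{-i}|_r+1)$, where $a_{-i}$ lists the latest plays of the other agents.

As in [1], ties are resolved in the worst way. For a set $\mathcal W$ of welfare rules, let
$$\mathrm{Eff}(\mathcal W,\Gamma)=\inf\frac{\mathbb E\,W(a^\sigma)}{\max_aW(a)}.$$
The infimum ranges over games with rules in $\mathcal W$ and positive optimum, and over tie-breaking rules. A tie-breaking rule may depend on the game, the history and the current offer. We write $\mathrm{Eff}^{\mathrm{all}}(\mathcal W;k)$, $\mathrm{Eff}^{\mathrm{walk}}(\mathcal W;k)$ and $\mathrm{Eff}^{\mathrm{det}}(\mathcal W;k)$ for the supremum over admissible designs, walks and deterministic walks with $k$ rounds, respectively.

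## III. Main Results

**Definition 2 (Curvature).** The curvature of $w$ is $1-\lim_{j\to\infty}\Delta w(j)/w(1)$. Let $\mathcal W_C$ be the set of all welfare rules of curvature at most $C$.

**Theorem 1.** *For every $C\in[0,1]$ and $k\ge1$,*
$$\mathrm{Eff}^{\mathrm{all}}(\mathcal W_C;k)=\mathrm{Eff}^{\mathrm{walk}}(\mathcal W_C;k)=1-C\left(\frac k{k+1}\right)^k.\tag{1}$$
*This value lies between $\mathrm{Eff}^{\mathrm{det}}(\mathcal W_C;k)$ and $\mathrm{Eff}^{\mathrm{det}}(\mathcal W_C;k+1)$.*

For $C=1$, the first values are $1/2$, $5/9$ and $37/64$. In general, (1) equals $1-C/e-C/(2ek)+O(k^{-2})$. Thus the plateau found in [1] disappears once utilities have memory, but for $C>0$ no finite number of rounds reaches the equilibrium guarantee.

Individual bent rules also have an exact answer. Define
$$\rho_{k,b}=1-\binom{b+k}{b}\frac{b^bk^k}{(b+k)^{b+k}}.$$

**Theorem 2.** *For all integers $b,k\ge1$ and every $C\in[0,1]$,*
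$$\mathrm{Eff}^{\mathrm{all}}(\{w^{b,C}\};k)=\mathrm{Eff}^{\mathrm{walk}}(\{w^{b,C}\};k)=1-C(1-\rho_{k,b}).$$

*Remark.* The value is symmetric in the coverage depth $b$ and the number of rounds $k$. As $k\to\infty$, $\rho_{k,b}$ tends to $1-b^be^{-b}/b!$, the approximation ratio for multi-coverage in [18].

We now describe the design behind these results. Every welfare rule can be written as
$$w(j)=\sum_{b\in\{1,2,\dots,\infty\}}\alpha_b(w)\min\{j,b\},\tag{2}$$
where $\alpha_b(w)=\Delta w(b-1)-\Delta w(b)$ for finite $b$ and $\alpha_\infty(w)=\lim_j\Delta w(j)$. The coefficients are non-negative and sum to $w(1)$.

A *geometric* variable of mean $y$ takes the value $j\ge0$ with probability $y^j/(1+y)^{j+1}$. Let $Y^b_t$ be a sum of $k-t+1$ independent geometric variables of mean $b/k$. Let $B_m$ be an independent binomial variable with $m$ trials and success probability $1/k$. Put
$$v^b_t(m)=\Pr[B_m+Y_t^b<b]\quad(b<\infty),\qquad v_t^\infty\equiv1,\qquad\rho_{k,\infty}=1.$$

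> **Algorithm 1: Counter design**
>
> 1. Give each resource a counter $m_r=0$.
> 2. For $t=1,\dots,k$ and $i=1,\dots,n$, offer agent $i$ the payoffs $u(r)=\sum_b\alpha_b(w_r)\,v_t^b(m_r)$. Then add $1$ to $m_r$ for each $r\in a_i^t$.
> 3. Draw each $\sigma(i)$ independently and uniformly from $\{1,\dots,k\}$.

For weighted set covering, up to a factor common to all resources, the payoff of a resource starts at its value and is multiplied by $1-1/k$ whenever the resource is played.

**Theorem 3.** *For every game, tie-breaking rule and joint action $o$, the expected welfare of Algorithm 1 is at least*
$$\sum_{r\in\mathcal R}\sum_b\alpha_b(w_r)\,\rho_{k,b}\min\{|o|_r,b\}.\tag{3}$$
*The same guarantee is achieved by a deterministic $k$-round design, by a deterministic $(k+1)$-round walk, and by a randomized $k$-round walk.*

Our main technical result is the converse. Let $N_{k,b}=Y_1^b$, a negative binomial variable of mean $b$.

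**Theorem 4.** *For every welfare rule $w$ and every admissible $k$-round design $\Gamma$,*
$$\mathrm{Eff}(\{w\},\Gamma)\le\inf_{b\in\{1,2,\dots\}}\frac{\mathbb E\,w(N_{k,b})}{w(b)}.\tag{4}$$

*Remark.* Replacing $N_{k,b}$ by a Poisson variable of mean $b$ gives the Poisson concavity ratio of [19]. The bound (4) is its finite-round counterpart, and it needs no complexity assumption.

In the hard games, each agent has $k+1$ basic actions, and the last ones form a near-optimal joint action. In round $t$, no offer is likely to make a later action preferable to the $t$-th. The first $k$ actions overlap so unevenly that no selection among them does noticeably better than negative binomial loads. The difficulty is to achieve this for all selections at once, without knowing future turn orders.

## IV. Illustrative Example

Consider the two-agent set covering game from [1]. The resources $r_1,r_2,r_3$ have values $1,1+\varepsilon,\varepsilon$, where $0<\varepsilon<1/3$. Agent 1 may cover $r_1$ or $r_2$, and agent 2 may cover $r_2$ or $r_3$. Common-interest play stops at welfare $1+2\varepsilon$, while the optimum is $2+\varepsilon$. With $k=2$, Algorithm 1 proceeds as follows.

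| Round | Agent | Payoffs, up to a common factor | Play |
|---|---|---|---|
| 1 | 1 | $1,\ 1+\varepsilon,\ \varepsilon$ | $r_2$ |
| 1 | 2 | $1,\ (1+\varepsilon)/2,\ \varepsilon$ | $r_2$ |
| 2 | 1 | $1,\ (1+\varepsilon)/4,\ \varepsilon$ | $r_1$ |
| 2 | 2 | $1/2,\ (1+\varepsilon)/4,\ \varepsilon$ | $r_2$ |

The random selection has expected welfare $3/2+\varepsilon$. The deterministic version in Theorem 3 returns the optimum.

Informally, the hard games for two rounds look quite different. A resource lies in the first actions of a geometric number of agents, with mean one, and independently in the second actions of another such number. If fractions $x$ and $1-x$ of the agents keep their first and second actions, the resource is uncovered with probability about $1/((1+x)(2-x))\ge4/9$. This is the source of the value $5/9$.

## V. Conclusion

We determined the optimal efficiency of $k$ rounds of best response to additive, history-dependent utilities, for each curvature class and each bent rule, under worst-case ties and non-random turn orders. For these classes, local counters have the same worst-case guarantee as any admissible central coordinator.

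Several questions remain. For deterministic walks, our bounds differ by one round. We do not treat random turn orders or schedules that are not divided into rounds. Our hard games have very many agents, so better guarantees may be available in small systems.

## Appendix

The proofs are arranged as follows.

- (A) Three elementary facts.
- (B) The proof of Theorem 3.
- (C) The construction of one random resource for the hard games.
- (D) The proof of Theorem 4, using many independent copies of that resource.
- (E) The proofs of Theorems 1 and 2.

*Notation.* We write $\Delta f(j)=f(j+1)-f(j)$, and $\mu_D$ for the uniform distribution on a finite set $D$.

### A. Preliminaries

**Fact 1.** *If $G$ is geometric with mean $y$ and $f$ has bounded increments, then $\mathbb Ef(G)-f(0)=y\,\mathbb E\Delta f(G)$.*

*Proof.* The left side equals $\sum_j\Delta f(j)\Pr[G>j]$, and $\Pr[G>j]=y\Pr[G=j]$. ∎

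**Fact 2.** *Let $L$ be a sum of independent Bernoulli variables with means $\ell_i/k$, where $\ell_i\in\{0,\dots,k\}$, and let $m=\sum_i\ell_i$. If $f$ is concave on $\mathbb N$, then $\mathbb Ef(L)\ge\mathbb Ef(B_m)$.*

*Proof.* Concavity gives $\mathbb Ef(j+B_\ell)\le f(j)+(\ell/k)\Delta f(j)$. The right side is the expectation with $B_\ell$ replaced by a Bernoulli variable of mean $\ell/k$. Make this replacement for one $i$ at a time. ∎

**Fact 3.** *For finite $b$, we have $\mathbb E\min\{N_{k,b},b\}=b\rho_{k,b}$ and $\rho_{k,b}\ge\rho_{k,1}=1-(k/(k+1))^k$.*

*Proof.* Let $p=k/(b+k)$ and $p_j=\Pr[N_{k,b}=j]=\binom{j+k-1}{j}p^k(1-p)^j$. Then $(j+1)p_{j+1}-jp_j=p(b-j)p_j$. Summing over $j<b$ gives
$$\mathbb E(b-N_{k,b})^+=bp_b/p=b(1-\rho_{k,b}).$$
For the second claim,
$$\frac{1-\rho_{k,b+1}}{1-\rho_{k,b}}=\frac{(1+1/b)^b}{(1+1/(b+k))^{b+k}}<1.\qquad∎$$

### B. Proof of Theorem 3

**Algorithm 1.** Fix a resource $r$ and a finite $b$, and omit them from the notation. Let $z=|o|_r$, let $L=|a^\sigma|_r$, and let $m_t$ be the counter after round $t$, with $m_0=0$. For $1\le t\le k+1$, put $V_t(m)=\mathbb E\min\{B_m+Y_t,b\}$, where $Y_{k+1}=0$. Then
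$$V_t(m+1)-V_t(m)=\frac{v_t(m)}k,\qquad V_t(m)-V_{t+1}(m)=\frac{b\,v_t(m)}k.\tag{5}$$
The first identity follows by conditioning on the last trial, and the second is Fact 1. Since $V_1(0)=b\rho_{k,b}$ and $V_{k+1}(0)=0$, the second identity gives $\sum_tv_t(0)/k=\rho_{k,b}$.

Define
$$P_t=\frac1k\sum_{m=m_{t-1}}^{m_t-1}v_t(m),\qquad\theta_t=\frac{v_t(m_t)}k.$$
By (5), and because $v_t$ is non-increasing,
$$V_{t+1}(m_t)=V_t(m_{t-1})+P_t-b\theta_t,\qquad0\le\theta_t\le v_t(0)/k.\tag{6}$$
Let $P=\sum_tP_t$ and $\theta=\sum_t\theta_t$, so that $0\le\theta\le\rho_{k,b}$. Fact 2 gives $\mathbb E\min\{L,b\}\ge V_{k+1}(m_k)$. Summing (6), we obtain
$$\mathbb E\min\{L,b\}\ge(P-z\theta)+b\rho_{k,b}+(z-b)\theta\ge(P-z\theta)+\rho_{k,b}\min\{z,b\}.\tag{7}$$
The last step uses $\theta\ge0$ if $z\ge b$, and $\theta\le\rho_{k,b}$ if $z<b$. For $b=\infty$, the same definitions give $P=\mathbb EL$ and $\theta=1$, so the two ends of (7) are equal.

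Restore the indices, and let $u_{t,i}$ be the offer at turn $(t,i)$. Counters only grow, so no payoff offered in round $t$ is below its value at the end of that round. Hence
$$\sum_{r,b}\alpha_b(w_r)\big(P^{r,b}_t-|o|_r\,\theta^{r,b}_t\big)\ge\frac1k\sum_i\big(u_{t,i}(a_i^t)-u_{t,i}(o_i)\big)\ge0.\tag{8}$$
Multiply the two ends of (7) by $\alpha_b(w_r)$ and sum over $r$ and $b$. The sums converge because both ends are bounded uniformly in $b$. By (2) and (8), the result is (3).

**Deterministic versions.** After round $k$, fix $\sigma(1),\sigma(2),\dots$ successively, each time maximizing the conditional expected welfare. This gives the deterministic $k$-round design.

For the deterministic walk, add a round in which agent $i$ is offered
$$u(r)=\mathbb E_\sigma\,\Delta w_r\Big(|\{j<i:r\in a_j^{k+1}\}|+|\{j>i:r\in a_j^{\sigma(j)}\}|\Big),$$
with $\sigma$ uniform. Replacing the random action $a_i^{\sigma(i)}$ by $a_i^{k+1}$ changes the expected welfare by $u(a_i^{k+1})-\frac1k\sum_{t\le k}u(a_i^t)\ge0$. Thus $W(a^{k+1})\ge\mathbb EW(a^\sigma)$.

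**Randomized walk.** Run Algorithm 1 for its first $k-1$ rounds. In round $k$, draw $\tau(i)$ uniformly from $\{1,\dots,k\}$ at the turn of agent $i$. Let $\mathcal F_i$ be the history before this draw, and put
$$Z_{i,r}=|\{j<i:r\in a_j^k\}|+|\{j>i:\tau(j)<k,\ r\in a_j^{\tau(j)}\}|.$$
With $Y_k^b$ independent of everything else, let $\tilde v_i^b(r)=\Pr[Z_{i,r}+Y_k^b<b\mid\mathcal F_i]$, and let $\tilde v_i^\infty\equiv1$.

If $\tau(i)=k$, offer $\tilde u_i(r)=\sum_b\alpha_b(w_r)\tilde v_i^b(r)$. Otherwise offer $1$ on $a_i^{\tau(i)}$ and $-1$ elsewhere, which makes the agent repeat that action.

Fix $r$ and a finite $b$. Let $f(j)=\mathbb E\min\{j+Y_k,b\}$, which is concave and has $\Delta f(j)=\Pr[j+Y_k<b]$. Let $L=|a^k|_r$, and let $L^0$ be the part of this load due to agents with $\tau(i)<k$. Adding the other agents in order gives
$$f(L)-f(L^0)=\sum_i\mathbf 1\{\tau(i)=k,\ r\in a_i^k\}\,\Delta f(Z_{i,r}).$$
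Redefine
$$P_k=\sum_i\mathbb E\big[\mathbf 1\{\tau(i)=k,\ r\in a_i^k\}\,\tilde v_i(r)\big],\qquad\theta_k=\frac{\mathbb E\Delta f(L)}k.$$
The draws of later agents are independent of everything up to and including the play of agent $i$. Therefore $\mathbb Ef(L)=\mathbb Ef(L^0)+P_k$. Facts 1 and 2 now give
$$\mathbb E\min\{L,b\}=\mathbb Ef(L)-b\theta_k\ge V_k(m_{k-1})+P_k-b\theta_k.$$
Also $0\le\theta_k\le v_k(0)/k$. This replaces (6) for $t=k$, and (7) follows as before. For $b=\infty$, use the same formula for $P_k$ and take $\theta_k=1/k$. Again $P=\mathbb EL$ and $\theta=1$.

Finally, $Z_{i,r}\le L$ always, so $\mathbb E\tilde v_i^b(r)\ge k\theta_k^{r,b}$. Since $\tau(i)$ is independent of $\tilde u_i$,
$$\sum_{r,b}\alpha_b(w_r)P_k^{r,b}\ge\frac1k\sum_i\mathbb E\,\tilde u_i(o_i)\ge\sum_{r,b}\alpha_b(w_r)\,|o|_r\,\theta_k^{r,b}.$$
This replaces (8) for $t=k$, and (3) follows. ∎

### C. A Random Resource

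Fix $b$, $k$ and $w$. Scale $w$ so that $w(1)=1$, and hence $0\le\Delta w\le1$. For an integer $T>k(b+1)+2$, set
$$q=\frac b{b+1},\qquad\Lambda=T^2,\qquad M=\Lambda^2,\qquad n=b\Lambda^{MT}.$$
We will use the identities $(1-q)b=q$ and $q(1+b)=b$.

Let $D$ be an ordered set whose size is divisible by $\Lambda^M$. Form a tree of intervals with $D$ at level $0$ by cutting each interval into $\Lambda$ equal consecutive parts, down to level $M$. A *split* of $D$ is the following random pair. Choose $h$ uniformly from $\{1,\dots,M\}$, and let $D^-$ be a uniform interval at level $h$. Let $D^+$ be the next interval with the same parent, taken cyclically.

The split *wraps* if $D^-$ is the last child of its parent, which has probability $1/\Lambda$. If it does not wrap, all of $D^-$ precedes all of $D^+$.

The next lemma uses a standard random-scale argument, as in the local repetition lemma of [20].

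**Lemma 1.** *A split satisfies $\mathbb E\mu_{D^-}=\mathbb E\mu_{D^+}=\mu_D$. For every set $S$,*
$$\mathbb E\,|\mu_{D^-}(S)-\mu_{D^+}(S)|\le1/\Lambda.$$

*Proof.* Given $h$, each of $D^-$ and $D^+$ is a uniform interval at level $h$. This proves the first claim.

Let $\xi_h$ be the density of $S$ in the level-$h$ interval containing a uniform element of $D$. This is a martingale with values in $[0,1]$, so $\sum_{h=1}^M\mathbb E(\xi_h-\xi_{h-1})^2\le1/4$. By Cauchy–Schwarz, the density of $S$ in either of $D^\pm$ differs from its density in their common parent by at most $1/(2\sqrt M)=1/(2\Lambda)$ in expectation. ∎

Given a schedule $\pi$, we generate sets of agents $J_1,\dots,J_{k+1}$. The set $J_t$ will consist of the agents whose $t$-th basic action contains the resource. Start with all $J_t$ empty, index $t=1$, and $D=\mathcal I$. One *step* is as follows.

1. Order $D$ by $\pi_t$ and draw a split $(D^-,D^+)$.
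2. Toss an independent coin that shows heads with probability $q$. On heads, add a uniform member of $D^-$ to $J_t$. On tails, increase $t$ by one.
3. Replace $D$ by $D^+$.

If the split wrapped, stop. Otherwise, if $t=k+1$, let $J_{k+1}$ be a uniform $b$-element subset of $D$ and stop. Otherwise take another step, unless $T$ steps have been taken.

The choice of $n$ makes all these operations possible. No agent is added twice, because an added agent leaves $D$.

Record every random choice as a coin outcome, a level or a position, using $\pi_k$ for the positions in the final subset. Call this record the *seed*. The sizes of the sets depend only on the chosen levels, so the law of the seed does not depend on $\pi$.

**Lemma 2.** *We have $\Pr[|J_{k+1}|=b]\ge1-(k(b+1)+1)/T$. Moreover, for a fixed seed and $t\le k$, whether $i\in J_t$ depends only on the schedule up to and including turn $(t,i)$.*

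*Proof.* The expected number of tosses needed for $k$ tails is $k(b+1)$. By Markov's inequality, more than $T$ are needed with probability at most $k(b+1)/T$. Some split wraps with probability at most $T/\Lambda=1/T$.

For the second claim, the set $D$ with which the process reaches index $t$ depends only on the seed and $\pi_1,\dots,\pi_{t-1}$. The members of $J_t$ occupy certain ranks of this set under $\pi_t$, and the seed determines these ranks. The rank of $i$ is known at turn $(t,i)$. ∎

Define the *history of the resource* before turn $(t,i)$ by
$$H_{t,i}=\big(J_1,\dots,J_{t-1},\ \{j\in J_t:j\text{ precedes }i\text{ in }\pi_t\}\big).$$
The next lemma says that this history never favors a later action over the current one.

**Lemma 3.** *For every agent $i$, all $1\le t<s\le k+1$, and every value $H$,*
$$\Pr[H_{t,i}=H,\ i\in J_s]\le\Pr[H_{t,i}=H,\ i\in J_t].$$

*Proof.* We first claim that, from any state with set $D$ and index at most $s$, agent $i$ is subsequently put into $J_s$ with probability at most $b\mu_D(i)$. The claim is clear if no steps remain, including when the final subset is about to be drawn. Use induction on the number of steps still allowed, together with Lemma 1. If the index is below $s$, the probability is at most $b\,\mathbb E\mu_{D^+}(i)=b\mu_D(i)$. If the index equals $s\le k$, it is at most
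$$q\,\mathbb E\mu_{D^-}(i)+qb\,\mathbb E\mu_{D^+}(i)=b\mu_D(i).$$
This proves the claim.

Now condition on the whole process before a step taken with index $t$. Let $D$ be the current set, and let $\hat H$ be the current value of $(J_1,\dots,J_t)$. Consider two events.

- Event $E$: agent $i$ is added to $J_t$ at this step. Its probability is $q\mu_D(i)$.
- Event $E'$: this step shows tails, and eventually $i\in J_s$. By the claim and Lemma 1, its probability is at most $(1-q)b\mu_D(i)=q\mu_D(i)$.

No earlier split wrapped, so every current member of $J_t$ precedes all of $D$ in $\pi_t$. On both events, $i\in D$. On $E$, every later member of $J_t$ follows $i$ in $\pi_t$. On $E'$, the set $J_t$ gains no further members. Thus $H_{t,i}=\hat H$ on both events.

If $i\in J_t$, then $E$ occurs at exactly one step. If $i\in J_s$, then $E'$ occurs at exactly one step. Summing over all steps with index $t$ and all pasts with $\hat H=H$ proves the lemma. ∎

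It remains to bound the value of every selection.

**Lemma 4.** *For $\sigma:\mathcal I\to\{1,\dots,k\}$, let $L_\sigma=|\{i:i\in J_{\sigma(i)}\}|$. Then*
$$\mathbb E\,w(L_\sigma)\le\mathbb E\,w(N_{k,b})+1/T.$$

*Proof.* For a probability vector $x\in\mathbb R^k$, let $G_1,\dots,G_k$ be independent geometric variables with means $bx_1,\dots,bx_k$. For $1\le t\le k+1$, define
$$\Phi_t(j,x)=\mathbb E\,w\Big(j+\sum_{s=t}^kG_s\Big).$$
With increments taken in $j$, we have $\Phi_t(j,x)\ge w(j)$ and $0\le\Delta\Phi_t\le1$. Fact 1 gives
$$\Phi_t(j,x)-\Phi_{t+1}(j,x)=bx_t\,\Delta\Phi_t(j,x).\tag{9}$$

We also need that $\Phi_t(j,\cdot)$ is concave. A geometric variable of mean $y$ is a Poisson variable with random mean $y\eta$, where $\eta$ is exponential with mean one. Hence
$$\Phi_t(j,x)=\mathbb E\,\varphi\Big(b\sum_{s=t}^kx_s\eta_s\Big),\qquad\varphi(\lambda)=\mathbb E\,w(j+\mathrm{Poisson}(\lambda)),$$
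with independent exponentials $\eta_s$. Since $\varphi''(\lambda)=\mathbb E\,\Delta^2w(j+\mathrm{Poisson}(\lambda))\le0$, concavity follows.

Let $x(D)$ be the vector with entries $\mu_D(\sigma^{-1}(s))$. Track $\Phi_t(j,x(D))$ along the process, where $j$ is the current value of $L_\sigma$. Condition on the past and on the split of the current step, and write $x^\pm=x(D^\pm)$. The expected value after the step is
$$(1-q)\Phi_{t+1}(j,x^+)+q\big[\Phi_t(j,x^+)+x_t^-\Delta\Phi_t(j,x^+)\big].$$
By (9) and $(1-q)b=q$, this equals
$$\Phi_t(j,x^+)+q\,(x_t^--x_t^+)\,\Delta\Phi_t(j,x^+).$$
Now average over the split. By concavity and Lemma 1, the first term has mean at most $\Phi_t(j,x(D))$. By Lemma 1, the second has mean at most $1/\Lambda$.

There are at most $T$ steps, and the final tracked value is at least $w(L_\sigma)$. Therefore
$$\mathbb E\,w(L_\sigma)\le\Phi_1(0,x(\mathcal I))+1/T.$$
The function $\Phi_1(0,\cdot)$ is symmetric and concave, so it is largest at the uniform vector. There it equals $\mathbb E\,w(N_{k,b})$. ∎

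### D. Proof of Theorem 4

Keep the parameters of Appendix C. Take $d$ resources with rule $w$, and give them independent seeds. We let $d\to\infty$ with $T$ and $n$ fixed. Put $K=\lceil d^{2/3}\rceil$.

For each schedule $\pi$, the seeds determine sets $J_t(r)$. For $1\le t\le k+1$, define the basic actions and their neighborhoods by
$$S_{t,i}=\{r:i\in J_t(r)\},\qquad\mathcal A_{t,i}=\big\{a\subseteq\mathcal R:\ |a\setminus S_{t,i}|\le(k+1-t)K\big\}.$$
Let $\mathcal G_\pi$ be the game with action sets $\mathcal A_i=\bigcup_{t=1}^{k+1}\mathcal A_{t,i}$. The extra resources allowed in an action will absorb sampling fluctuations. All these games have positive optimum and present the same public data to the design.

**Step 1: A condition that keeps later actions hidden.** For an offer $u$ and $\lambda\ge0$, let $Q_\lambda=\{r:u(r)>\lambda\}$. A best action in $\mathcal A_{t,i}$ takes the resources of positive payoff in $S_{t,i}$, together with the $(k+1-t)K$ highest-paying positive resources outside it, or all of them if there are fewer. Thus
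$$\max_{a\in\mathcal A_{t,i}}u(a)=\int_0^\infty\min\big\{|S_{t,i}\cap Q_\lambda|+(k+1-t)K,\ |Q_\lambda|\big\}\,d\lambda.\tag{10}$$
Call an offer at turn $(t,i)$ *harmless* if
$$|S_{s,i}\cap Q_\lambda|-|S_{t,i}\cap Q_\lambda|\le K\quad\text{for all }s>t\text{ and }\lambda\ge0.\tag{11}$$

Define the *restricted response* at turn $(t,i)$ as the first maximizer of $u$ over $\bigcup_{s\le t}\mathcal A_{s,i}$, in a fixed ordering of $2^{\mathcal R}$. By (10), the restricted response to a harmless offer is a best response over all of $\mathcal A_i$. We use a tie-breaking rule that plays the restricted response whenever it is a best response.

**Step 2: All offers are harmless with high probability.** Fix $\pi$. The *restricted run* of $\Gamma$ on $\mathcal G_\pi$ is the run in which the agents always give restricted responses. We cut it off if $\Gamma$ calls an agent other than the one prescribed by $\pi$.

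Consider turn $(t,i)$. Condition on the internal randomness of $\Gamma$ and on the histories $H_{t,i}(r)$ of all resources. These determine every earlier restricted response. They therefore determine whether this turn is reached and, if so, the offer $u$.

The seeds remain independent under this conditioning. For $s>t$, the variables
$$\mathbf 1\{i\in J_s(r)\}-\mathbf 1\{i\in J_t(r)\},\qquad r\in\mathcal R,$$
are thus independent, lie in $[-1,1]$, and have non-positive means by Lemma 3. By Hoeffding's inequality, (11) fails for a given $s$ and $Q_\lambda$ with probability at most $e^{-K^2/(2d)}$.

There are at most $d$ nonempty sets $Q_\lambda$, at most $k$ values of $s$, $kn$ turns, and $(n!)^k$ schedules. Hence, except with probability
$$(n!)^k\,k^2nd\,e^{-d^{1/3}/2}=o(1),$$
every offer in the restricted run on every $\mathcal G_\pi$ is harmless.

**Step 3: Restricted responses have low welfare.** The number of pairs $(\pi,\sigma)$ does not depend on $d$. By Lemmas 2 and 4 and the law of large numbers, with probability $1-o(1)$ all such pairs satisfy
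$$W\big((S_{\sigma(i),i})_i\big)\le d\Big(\mathbb E\,w(N_{k,b})+\frac2T\Big),$$
$$W\big((S_{k+1,i})_i\big)\ge d\,w(b)\Big(1-\frac{k(b+1)+2}T\Big).$$
Every restricted response of agent $i$ has at most $kK$ resources outside some $S_{s,i}$ with $s\le k$. Since $0\le\Delta w\le1$, any joint action made of restricted responses then has efficiency at most
$$\beta=\frac{\mathbb E\,w(N_{k,b})+2/T+nkK/d}{w(b)\big(1-(k(b+1)+2)/T\big)}.$$

**Step 4: Fixing a game.** First suppose that $\Gamma$ has a fixed schedule $\pi$. On the events of Steps 2 and 3, its actual run on $\mathcal G_\pi$ coincides with the restricted run and has efficiency at most $\beta$. Efficiency never exceeds one. Its average over the seeds and the randomness of $\Gamma$ is therefore at most $\beta+o(1)$. Some choice of seeds gives a game with expected efficiency at most $\beta+o(1)$.

Now suppose that $\Gamma$ is deterministic and chooses the order adaptively. For large $d$, fix seeds for which the events of Steps 2 and 3 hold. Build a schedule one turn at a time. Given the responses so far, let $\Gamma$ choose the next agent and its offer. By Lemma 2, the restricted response to this offer is the same in $\mathcal G_\pi$ for every $\pi$ that extends the turns chosen so far. Return that response and continue.

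This produces a schedule $\pi$ for which the restricted run on $\mathcal G_\pi$ is never cut off. All its offers are harmless, so it is the actual run of $\Gamma$ on $\mathcal G_\pi$. Its efficiency is at most $\beta$.

In both cases, letting $d\to\infty$ and then $T\to\infty$ gives $\mathrm{Eff}(\{w\},\Gamma)\le\mathbb E\,w(N_{k,b})/w(b)$. Since $b$ was arbitrary, (4) follows. ∎

### E. Proofs of Theorems 1 and 2

By Fact 3 and $\mathbb EN_{k,b}=b$,
$$\frac{\mathbb E\,w^{b,C}(N_{k,b})}{w^{b,C}(b)}=1-C(1-\rho_{k,b}).$$
Walks are admissible, so Theorem 4 gives both upper bounds in Theorem 2. Since $w^{1,C}\in\mathcal W_C$, it also gives the upper bounds in Theorem 1, including the one for deterministic $k$-round walks.

For the lower bounds, apply Theorem 3 to an optimal joint action $o$. Consider a resource with rule $w$ and load $z=|o|_r$. If $w=w^{b,C}$, then $\min\{z,b\}\le w(z)$, so its term in (3) is
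$$w(z)-C(1-\rho_{k,b})\min\{z,b\}\ge\big(1-C(1-\rho_{k,b})\big)w(z).$$
This proves Theorem 2.

If $w\in\mathcal W_C$, then $\alpha_\infty(w)z\ge(1-C)w(1)z\ge(1-C)w(z)$. By (2) and Fact 3, its term in (3) is at least
$$w(z)-(1-\rho_{k,1})\big(w(z)-\alpha_\infty(w)z\big)\ge\Big(1-C\Big(\frac k{k+1}\Big)^k\Big)w(z).$$
By Theorem 3, a randomized $k$-round walk and a deterministic $(k+1)$-round walk both achieve this guarantee. This proves Theorem 1. ∎
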